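\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\vol}{\mathrm{vol}}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{A sharp threshold for identifying point processes by their
*-compensators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider simple point processes of finite mean on $[0,1]^d$, $d\ge2$,
whose *-compensator has a density at $t$ bounded by $h(t)$ plus $K$ times
the number of points in the strong past of $t$, with $h$ integrable. Let
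$\kappa_d$ be the first positive zero of $\sum_j(-x)^j/(j!)^d$. We show
that the *-compensator determines the law if $K\le\kappa_d$, and that for
every $K>\kappa_d$ two mutually singular laws share a *-compensator
obeying such a bound. In the plane $\kappa_2=j_{0,1}^2/4\approx1.4458$,
where $j_{0,1}$ is the first zero of the Bessel function $J_0$. No
conditional independence is assumed. Under uniform integrability and an
almost everywhere continuity condition, $K\le\kappa_d$ is also the exact
range in which convergence of *-compensators to a random limit of this
kind implies weak convergence. We characterize samples of negative
binomial size by their *-compensators, and show that a multiparameter Yule
process of rate $K$ and finite mean exists if and only if $K<\kappa_d$.
\end{abstract}

\noindent{\bf Keywords:} multiparameter martingales; point processes;
*-compensator; martingale problem; Bessel function; Yule process

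\noindent{\bf Running title:} A threshold for *-compensators

\section{Introduction}

A point process on the half-line is specified by its rate of arrivals
given the past. By a theorem of Jacod (1975), the compensator for the
minimal filtration determines the law, however strongly the rate depends
on earlier points. This is why compensators can be used to identify weak
limits. In several dimensions the usual substitute is the *-compensator of
Ivanoff and Merzbach (2000). It records the rate at $t$ given the
\emph{strong past}, which is everything outside the orthant
$E_t=\{x:x\ge t\}$.

Write $N^t$ for the points of $N$ outside $E_t$, and $|N^t|$ for their
number. If $N$ is the empirical point process of $n$ observations from a
distribution $F$ with density $f$, its *-compensator has density
$$
(n-|N^t|)\,\frac{f(t)}{F(E_t)} .
$$
Dabrowski, Ivanoff and Kulik (2006) obtain Poisson limits from this
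formula. Under their scaling the term in $|N^t|$ disappears, and a
deterministic *-compensator identifies the limit. If the sample size is
negative binomial, the density is again affine in $|N^t|$, but with a
positive slope (Example~\ref{ex.nb}). This suggests a question. How fast
may a *-compensator grow with the number of points in the strong past and
still identify the process, or the limit of a sequence of processes?

Some restriction is needed. On the unbounded quadrant, a single point with
independent exponential coordinates of rates $\theta$ and $1/\theta$ has
the same *-compensator for every $\theta$ (see Puri and Rubin, 1974).
Ivanoff, Merzbach and Plante (2007) characterize the law by a different
object, a family of one-parameter compensators. The closest earlier result
is that of Ivanoff (2013), who proves that the *-compensator determines
the law of a planar process with the conditional independence property
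(F4). That property already fails for a uniform sample of negative
binomial size.

We answer the question for simple point processes of finite mean on
$[0,1]^d$, $d\ge2$, with no independence assumption. Put
$$
\Phi(x)=\sum_{j=0}^\infty\frac{(-x)^j}{(j!)^d},
\qquad \kappa_d=\min\{x>0:\Phi(x)=0\},
$$
and suppose that the density of the *-compensator satisfies
\begin{equation}\label{linear}
\lambda(t,N^t)\le h(t)+K|N^t| ,\qquad h\ \mbox{integrable}.
\end{equation}
If $K\le\kappa_d$, then $\lambda$ determines the law of $N$
(Corollary~\ref{cor.K}). For every $K>\kappa_d$ this fails, even with
$h\equiv K$ and with all moments of $|N|$ finite
(Theorem~\ref{thm.counter}). For $d=2$ we have $\Phi(x)=J_0(2\sqrt x)$,
and so $\kappa_2=j_{0,1}^2/4$. For $d=1$ the function $\Phi(x)=e^{-x}$ has
no zero, in agreement with Jacod's theorem. Thus the compensator method is
dimension-free for Poisson limits, but its range depends on the dimension
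once the limiting compensator is random.

The uniqueness statement comes from a more general spectral condition
(Theorem~\ref{thm.unique}). It yields a limit theorem which, on the cube,
extends the Poisson convergence criterion of Ivanoff and Merzbach (2000)
to random limiting compensators. That theorem requires uniform
integrability and almost everywhere continuity, and its range
$K\le\kappa_d$ is again sharp.

Section~\ref{sec.background} rewrites the martingale property as an
equation for densities. Section~\ref{sec.main} proves the two sides of the
threshold. Section~\ref{sec.applic} gives the limit theorem, and treats
negative binomial samples and the Yule process.

\section{Notation and background: *-intensities and densities}
\label{sec.background}

Let $T=[0,1]^d$ with $d\ge2$. Inequalities between vectors are
coordinatewise, and $E_t=\{x\in T:x\ge t\}$. Let $\Omega$ be the set of
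finite subsets of $T$, viewed as counting measures with the topology of
weak convergence. We write $|\omega|$ for cardinality, $\omega+\eta$ and
$\omega+t$ for unions, and
$$
\omega^t=\omega\setminus E_t,\qquad
\omega_{<u}=\{x\in\omega:x_1<u\}.
$$
A \emph{point process} is a random element $N$ of $\Omega$ with
$\E|N|<\infty$. The rising factorial is $(y)_j=y(y+1)\cdots(y+j-1)$.

For a rectangle $C=(s,u]$, the strong past $\G_C^*$ is the information
available outside $\{x:x>s\}$. For the minimal filtration it is generated
by the restriction of $N$ to that region. A *-compensator of $N$ is an
increasing process $\Lambda$ such that $N-\Lambda$ is a pseudo-strong
martingale (Ivanoff and Merzbach, 2000). In particular,
$\E N(A)=\E\Lambda_A$ for $A=[0,t]$, and
\begin{equation}\label{mart}
\E[N(C)\mid\G_C^*]=\E[\Lambda_C\mid\G_C^*]
\quad\mbox{for every rectangle } C=(s,u].
\end{equation}
We call a measurable $\lambda:T\times\Omega\to[0,\infty)$ a
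\emph{*-intensity} of $N$ if
\begin{equation}\label{campbell}
\E\int_T g(t,N^t)\,N(dt)=\E\int_T g(t,N^t)\,\lambda(t,N^t)\,dt
\end{equation}
for all measurable $g\ge0$. This is the analogue for the strong past of
the equation of Nguyen and Zessin (1979) for Gibbs processes. Put
$$
\Lambda_A(\omega)=\int_A\lambda(t,\omega^t)\,dt .
$$
For the minimal filtration, the strong past of a set $C$ is a function of
$N^t$ for every $t\in C$. Hence (\ref{campbell}) makes $\Lambda(N)$ a
*-compensator. The next lemma is the converse.

\begin{lem}\label{lem.campbell}
Let $N$ be a random counting measure on $(0,1]^d$ with finite mean,
multiple points being allowed, and let $\E\Lambda_T(N)<\infty$. If
$\Lambda(N)$ satisfies (\ref{mart}) for the minimal filtration, then
(\ref{campbell}) holds. The same is true with $\le$ in both relations.
\end{lem}

\begin{pf}
Let $g\ge0$ be bounded and continuous. For each dyadic cube $C=(s,u]$ of a
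given order, multiply (\ref{mart}) by $g(s,N\setminus\{x>s\})$, take
expectations and sum. As the cube containing $t$ shrinks, $s\to t$ and
$N\setminus\{x>s\}$ eventually equals $N^t$. Dominated convergence gives
the result for this $g$. The two sides of (\ref{campbell}) are integrals
against finite measures on a metric space, so the result extends to all
measurable $g\ge0$.
\end{pf}

Define the measure $\Pi$ on $\Omega$ by
$$
\int\phi\,d\Pi=\phi(\emptyset)+\sum_{n\ge1}\frac1{n!}
\int_{T^n}\phi(\{x^1,\ldots,x^n\})\,dx^1\cdots dx^n ,
$$
and let $\Pi_t$ be the same measure with $E_t$ in place of $T$. The words
``density'' and ``a.e.'' refer to $\Pi$ and to Lebesgue measure. Null sets
are just Lebesgue null sets in each $T^n$. By Fubini's theorem, an a.e.\
statement therefore remains one when a configuration is assembled from
parts or split into parts. Note that $\Pi\{\emptyset\}=1$.

\begin{lem}\label{lem.density}
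If a point process satisfies (\ref{campbell}) with $\le$, then it has a
density $p$. A point process with density $p$ has *-intensity $\lambda$ if
and only if
\begin{equation}\label{dens}
\int p(\omega+t+\eta)\,\Pi_t(d\eta)
=\lambda(t,\omega)\int p(\omega+\eta)\,\Pi_t(d\eta)
\end{equation}
for a.e.\ $(t,\omega)$ with $\omega\cap E_t=\emptyset$.
\end{lem}

\begin{pf}
We show by induction on $n$ that, for a null set $B\subset T^n$, almost
surely no lexicographically increasing $n$-tuple of points of $N$ lies in
$B$. Let $g(t,\omega)$ count the increasing $(n-1)$-tuples in $\omega$
which, followed by $t$, lie in $B$. For a.e.\ $t$ the section of $B$ at
$t$ is null, so $g(t,N^t)=0$ almost surely. Hence the left side of
(\ref{campbell}) vanishes. Points that precede $t$ lexicographically lie
outside $E_t$, and this completes the induction. So $p$ exists.

The left side of (\ref{campbell}) equals
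$\iint g(t,\xi^t)p(\xi+t)\,\Pi(d\xi)\,dt$. Splitting $\xi$ into its parts
outside and inside $E_t$, on both sides, gives (\ref{dens}).
\end{pf}

It follows from (\ref{dens}) that, for fixed $s$, the process $N\cap E_s$
conditioned on $N^s=\omega$ has *-intensity $\lambda(r,\omega+\cdot)$,
$r\in E_s$, for almost every value $\omega$ of $N^s$.

\begin{lem}\label{lem.sample}
Let $\rho\ge0$ be integrable, and suppose that $S(t)=\int_{E_t}\rho<1$
wherever $\rho(t)>0$. Let the point process $N$ have density
$w(|\omega|)\prod_{x\in\omega}\rho(x)$, where $w(i+1)\le(c+i)w(i)$ for
some $c>0$ and all $i\ge0$. Then $N$ has a *-intensity which vanishes
where $\rho$ does, and elsewhere satisfies
$$
\lambda(t,\omega)\le(c+|\omega|)\,\frac{\rho(t)}{1-S(t)} .
$$
Equality holds if $w(i+1)=(c+i)w(i)$ for all $i$.
\end{lem}

\begin{pf}
Fix $t$ with $\rho(t)>0$ and put $W_j=\sum_iw(j+i)S(t)^i/i!$. This is
finite because $w(i)\le w(0)(c)_i$. For $|\omega|=j$, equation
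(\ref{dens}) holds if $\rho(t)W_{j+1}=\lambda(t,\omega)W_j$. The result
follows from
$$
W_{j+1}\le\sum_i(c+j+i)\,w(j+i)\frac{S(t)^i}{i!}=(c+j)W_j+S(t)W_{j+1},
$$
which is an equality in the case stated.
\end{pf}

\begin{ex}\label{ex.nb}{\rm
Let $Y_1,Y_2,\ldots$ be i.i.d.\ on $T$ with distribution $F$ and density
$f$. Let $\nu$ be independent of them, with
$\Prob(\nu=i)=(1-\theta)^c(c)_i\theta^i/i!$, where $c>0$ and
$0<\theta<1$. By Lemma~\ref{lem.sample} with $\rho=\theta f$, the
empirical point process $\{Y_1,\ldots,Y_\nu\}$ has *-intensity
\begin{equation}\label{nb}
\lambda(t,\omega)=(c+|\omega|)\,\frac{\theta f(t)}{1-\theta F(E_t)} .
\end{equation}
}\end{ex}

We close this section with two facts about $\Phi$. The alternating series
bounds give $\Phi>0$ on $[0,1]$ and $\Phi(2)<-1+4/2^d\le0$. Thus
$1<\kappa_d<2$. Next, for a box $B\subseteq T$ and $t\in B$, put
$v_B(t)=\vol(B\cap E_t)$. Since
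$\int_{B\cap E_t}v_B^j=v_B(t)^{j+1}/(j+1)^d$, termwise integration gives,
for every real $c$,
\begin{equation}\label{bessel}
c\int_{B\cap E_t}\Phi(cv_B(x))\,dx=1-\Phi(cv_B(t)).
\end{equation}

\section{The uniqueness threshold}\label{sec.main}

\subsection{Uniqueness up to the threshold}

For $0<\delta<1$ let $T_\delta=\{x\in T:x_1\ge\delta\}$. We say that
$\lambda$ is \emph{subcritical} if there are an integrable $h$ and a
measurable $\gamma$, with $0\le\gamma(t,x)\le h(t)<\infty$, such that
\begin{equation}\label{envelope}
\lambda(t,\omega)\le h(t)+\sum_{x\in\omega}\gamma(t,x),
\end{equation}
and such that for every $\delta$ the operator
$$
\Gamma_\delta m(t)=\int_{T_\delta\setminus E_t}\gamma(t,x)\,m(x)\,dx
$$
has spectral radius less than one on $L^1(T_\delta)$.

The plan is to sweep $T$ along the first coordinate. The *-intensity
depends on points that the sweep has not yet reached, and the spectral
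condition controls their number. Fix $h$, $\gamma$ and $\delta$ as above,
and set
$$
C_\delta=\|h\|_1\sum_{i\ge0}\|\Gamma_\delta^i\|,\qquad
H(u)=(1+C_\delta)\int_{\{x_1\le u\}}h(x)\,dx .
$$
For $s\in T_\delta$ and an integer $n\ge0$, a point process $\eta$ on
$E_s$ is \emph{of type $(s,n)$} if it has a *-intensity whose value at
$(r,\omega)$ is at most $(n+1)h(r)+\sum_{x\in\omega}\gamma(r,x)$.

\begin{lem}\label{lem.growth}
Let $\eta$ be of type $(s,n)$, and put $X_u=n+|\eta_{<u}|$ for
$s_1\le u\le1$.
\begin{itemize}
\item[(a)] For every measurable $V\ge0$,
$$
\E\sum_{r\in\eta}V(r_1,X_{r_1})\le
\int_{s_1}^1\E[(1+X_u)V(u,X_u)]\,dH(u).
$$
\item[(b)] $\Prob(\eta=\emptyset)>0$.
\item[(c)] $\E(X_u+a)_j\le(n+a)_j\,e^{j(H(u)-H(s_1))}$ for integers
$a,j\ge1$.
\end{itemize}
\end{lem}

\begin{pf}
By (\ref{campbell}), the mean measure of $\eta$ has a density
$m\in L^1(T_\delta)$, and $m\le(n+1)h+\Gamma_\delta m$. We iterate this
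inequality. Since $\Gamma_\delta^im\to0$, we obtain
\begin{equation}\label{apriori}
\E|\eta|\le(n+1)C_\delta .
\end{equation}
Fix $r\in E_s$, and put $u=r_1$ and $s'=(u,s_2,\ldots,s_d)$. Then
$\eta\setminus E_{s'}=\eta_{<u}$. Given $\eta_{<u}$, the process
$\eta\cap E_{s'}$ is of type $(s',X_u)$, because $\gamma\le h$. The
*-intensity of $\eta$ at $r$ is at most $h(r)(1+X_u+|\eta\cap E_{s'}|)$.
By (\ref{apriori}), its conditional mean given $\eta_{<u}$ is at most
$(1+C_\delta)h(r)(1+X_u)$. Since $X_{r_1}$ is a function of $(r,\eta^r)$,
part (a) follows from (\ref{campbell}).

For (b), let $q(u)=\Prob(X_u=n)$, so that $q(s_1)=1$. Part (a) with
$V=\I_{[u,u')\times\{n\}}$ gives
$$
q(u)-q(u')\le(n+1)\,q(u)\,(H(u')-H(u)).
$$
As $H$ is uniformly continuous, finitely many steps show that $q(1)>0$.
Almost surely no point has first coordinate $1$, and (b) follows.

For (c), the bounded function $\phi(x)=(\min(x,L)+a)_j$ satisfies
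$$
0\le(1+x)(\phi(x+1)-\phi(x))\le j\phi(x)
$$
for integers $x,L\ge0$. By Lemma~\ref{lem.density} the points of $\eta$
have distinct first coordinates. So (a) gives
$\E\phi(X_u)\le\phi(n)+j\int_{s_1}^u\E\phi(X_v)\,dH(v)$. Apply Gronwall's
inequality and let $L\to\infty$.
\end{pf}

\begin{thm}\label{thm.unique}
Two point processes on $T$ with the same subcritical *-intensity have the
same law.
\end{thm}

\begin{pf}
Let $p_1,p_2$ be their densities. Put $p=(p_1+p_2)/2$ and
$Z=p_1/(p_1+p_2)\in[0,1]$, with $Z=0$ where $p=0$. Both $p$ and $Zp$
satisfy (\ref{dens}). It suffices to show that $Z$ is a.e.\ constant on
$\{p>0\}$. Define
$$
\DD=\{(t,\omega):\ \omega=\omega_{<t_1},\ p(\omega+t)>0\},\qquad
D(t,\omega)=Z(\omega+t)-Z(\omega).
$$

\emph{Step 1: two conditional laws.} For a.e.\ $(t,\omega)\in\DD$ the left
side of (\ref{dens}) is at least $p(\omega+t)>0$. So $\lambda(t,\omega)$
and both integrals in (\ref{dens}) are positive. Let $\eta$ and $\eta'$ be
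point processes on $E_t$ with densities proportional to $p(\omega+\cdot)$
and $p(\omega+t+\cdot)$.

Their normalizing constants and means are finite for a.e.\ $(t,\omega)$.
For $\eta$ this is immediate from $\int(1+|\xi|)p(\xi)\Pi(d\xi)<\infty$.
For $\eta'$, restrict to $|\omega|=n$. Then $t$ is the $(n+1)$th point
from the left of $\omega+t+\eta'$. So the integral of
$\int(1+|\zeta|)p(\omega+t+\zeta)\Pi_t(d\zeta)$ over these pairs is at
most $\int|\xi|p(\xi)\Pi(d\xi)$.

By (\ref{dens}) and Fubini's theorem, for a.e.\ $(t,\omega)$ the two
processes have *-intensities $\lambda(r,\omega+\cdot)$ and
$\lambda(r,\omega+t+\cdot)$ on $E_t$. Hence, for $\delta\le t_1$, they are
of types $(t,|\omega|)$ and $(t,|\omega|+1)$.

\emph{Step 2: an equation for $D$.} Lemma~\ref{lem.growth}(b), applied to
$\eta$, shows that $p(\omega)>0$ for a.e.\ $(t,\omega)\in\DD$. Now take a
configuration $\xi$ with $p(\xi)>0$ and remove its points one at a time
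from the right. For a.e.\ such $\xi$, all the pairs $(r,\xi_{<r_1})$,
$r\in\xi$, belong to $\DD$ and avoid any prescribed null set. Moreover,
for every $u$,
\begin{equation}\label{telescope}
Z(\xi)-Z(\xi_{<u})=\sum_{r\in\xi,\ r_1\ge u}D(r,\xi_{<r_1}).
\end{equation}
Dividing (\ref{dens}) for $Zp$ by (\ref{dens}) for $p$ gives
$\E Z(\omega+t+\eta')=\E Z(\omega+\eta)$. By (\ref{telescope}), a.e.\ on
$\DD$,
\begin{equation}\label{recursion}
D(t,\omega)=\E\sum_{r\in\eta}D(r,\omega+\eta_{<r_1})
-\E\sum_{r\in\eta'}D(r,\omega+t+\eta'_{<r_1}).
\end{equation}

\emph{Step 3: iteration.} As in the Cauchy--Kovalevskaya theorem, each use
of (\ref{recursion}) costs a power of $|\omega|$ and gains an integration.
Fix $\delta$. Suppose that $D=0$ a.e.\ on $\DD\cap\{t_1>b\}$ for some
$b\in(\delta,1]$, which is trivially so for $b=1$. Put
$\sigma(u)=H(b)-H(u)$ and
$$
V_j(u,n)=2^j\,(n+j+1)_j\,\frac{(e^{\sigma(u)}-1)^j}{j!}\,\I\{u\le b\}.
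$$
We claim that $|D(t,\omega)|\le V_j(t_1,|\omega|)$ a.e.\ on
$\DD\cap\{t_1\ge\delta\}$, for every $j\ge0$. This holds for $j=0$, since
$|D|\le1$.

Assume it for $j$. Let $\delta\le t_1\le b$, $n=|\omega|$ and
$\tau=\sigma(t_1)$. We have
$$
(1+x)(x+j+1)_j\le(x+j+1)_{j+1}.
$$
By Lemma~\ref{lem.growth}(a) and (c), with $X$ starting from $n$ or $n+1$,
each expectation in (\ref{recursion}) is at most
$$
2^j(n+j+2)_{j+1}\int_0^{\tau}e^{(j+1)(\tau-y)}\frac{(e^y-1)^j}{j!}\,dy
=2^j(n+j+2)_{j+1}\frac{(e^{\tau}-1)^{j+1}}{(j+1)!}
$$
in absolute value. This is $V_{j+1}(t_1,n)/2$, and the claim follows.

Since $(n+j+1)_j/j!=\binom{n+2j}{j}\le2^{n+2j}$, we have
$$
V_j(u,n)\le2^n\bigl(8(e^{\sigma(u)}-1)\bigr)^j,\qquad u\le b.
$$
The right side tends to $0$ as $j\to\infty$ when $\sigma(u)\le1/10$. So
$b$ can be lowered until either $H(b)$ has dropped by $1/10$ or
$b=\delta$. After finitely many such steps, $D=0$ a.e.\ on
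$\DD\cap\{t_1>\delta\}$. As $\delta$ is arbitrary, $D=0$ a.e.\ on $\DD$.
By (\ref{telescope}) with $u=0$, $Z=Z(\emptyset)$ a.e.\ on $\{p>0\}$.
\end{pf}

\begin{cor}\label{cor.K}
Suppose that $\lambda(t,\omega)\le h(t)+K|\omega|$, with $h$ integrable
and $0\le K\le\kappa_d$. Then $\lambda$ is subcritical, and at most one
law has *-intensity $\lambda$.
\end{cor}

\begin{pf}
Take $\gamma\equiv K$ and replace $h$ by $h+K$. On $T_\delta$ the function
$\psi(t)=\Phi(K\vol(E_t))$ is positive, because $K(1-\delta)<\kappa_d$.
Put $\psi_0=\Phi(K(1-\delta))>0$. By (\ref{bessel}),
$$
K\int_{E_t}\psi=1-\psi(t),\qquad K\int_{T_\delta}\psi=1-\psi_0 .
$$
Hence $\psi_0\le\psi\le1$ and
$\Gamma_\delta\psi=\psi-\psi_0\le(1-\psi_0)\psi$. Every
$m\in L^1(T_\delta)$ satisfies $|\Gamma_\delta m|\le K\|m\|_1\psi/\psi_0$.
So the spectral radius of $\Gamma_\delta$ is at most $1-\psi_0$.
\end{pf}

\subsection{Non-uniqueness above the threshold}

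\begin{thm}\label{thm.counter}
Let $d\ge2$ and $K>\kappa_d$. There are two point processes on $[0,1]^d$
with mutually singular laws and with the same *-intensity $\lambda$, where
$$
\lambda(t,\omega)\le K(1+|\omega|).
$$
For both, the number of points has finite moments of all orders.
\end{thm}

The construction has three layers. A sequence of small cells carries a
parity that the *-intensity does not register. The intensity in these
cells is large, so we put enough points in thin strips to make the bound
hold there. In the same way, points in a central cube make the bound hold
in the strips. A cube of volume $\kappa_d/K$ can hold arbitrarily many
points with no further help, and it leaves room for the cells and strips
precisely when $K>\kappa_d$.

\medskip
\begin{pf}
\emph{Step 1: geometry.} Choose $\delta\in(0,1/2)$ with
$(1-2\delta)^d=\kappa_d/K$. Let $J_1<J_2<\cdots$ be consecutive open
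intervals in $(0,\delta)$, with $J_i$ of length $\delta/(i(i+1))$. Let
$\alpha=(1\,2)(3\,4)\cdots$ and $\beta=(2\,3)(4\,5)\cdots$, as
permutations of the positive integers. Define cells, strips and a central
cube by
$$
G_k=J_{2\alpha(k)}\times J_{\beta(k)}^{\,d-1},\qquad
L_k=J_{2\alpha(k)-1}\times(1-\delta,1)^{d-1},\qquad
B=(\delta,1-\delta)^d .
$$
These boxes are disjoint, and $1/\vol(G_k)$ and $1/\vol(L_k)$ grow
polynomially in $k$. Exactly one of $\alpha,\beta$ reverses the order of
$k$ and $k+1$, and neither reverses any other pair. This gives the
following properties.
\begin{itemize}
\item[(G1)] If $t\in G_k$, then $E_t$ contains $B$ and all $G_l$ and $L_l$
with $l\ge k+2$. It misses $L_k$ and all $G_l$ with $l\le k+1$, $l\ne k$.
\item[(G2)] If $t$ is in a strip, then $E_t$ misses $B$ and all cells.
\item[(G3)] If $t\in B$, then $E_t$ misses all strips and all cells.
\end{itemize}

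\emph{Step 2: a hidden parity.} Let $\pi_0=0$, and let
$\pi_1,\pi_2,\ldots$ be independent bits with
$\Prob(\pi_k=1)/\Prob(\pi_k=0)=2^{-k}$. Almost surely only finitely many
are non-zero. Put
$$
b_k=\pi_{k-1}+\pi_k\pmod 2,\qquad \chi=(-1)^{\pi_1+\pi_2+\cdots}.
$$
The sign $\chi$ is a function of $(b_k)$, and it takes both values with
positive probability. Since
$\pi_1+\cdots+\pi_{k+1}\equiv b_{k+1}+b_{k-1}+b_{k-3}+\cdots\pmod 2$,
\begin{equation}\label{parity}
\E[\chi\mid b_1,\ldots,b_{k+1}]
=(-1)^{b_{k+1}+b_{k-1}+\cdots}\prod_{l\ge k+2}\E(-1)^{\pi_l}.
\end{equation}
The right side does not involve $b_k$. Also, changing only $b_k$ among
$b_1,\ldots,b_{k+1}$ changes only $\pi_k$ and $\pi_{k+1}$ among
$\pi_1,\ldots,\pi_{k+1}$. So the odds of $b_k=1$, given
$b_1,\ldots,b_{k-1},b_{k+1}$, are at most $2^{2k+1}$.

\emph{Step 3: the process.} Put
$$
c_k=\frac{16k^d}{\vol(G_k)},\qquad M_k=(kc_k)^2,\qquad
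\epsilon_k=\frac1{\Phi(-16k^d)-1}.
$$
Then $M_k$ grows polynomially. The $k$th term of the series for $\Phi$
shows that $\epsilon_k\le16^{-k}$. By (\ref{bessel}),
$f_k=c_k\epsilon_k\Phi(-c_kv_{G_k})$ is a probability density on $G_k$,
and $f=K\Phi(Kv_B)$ is a probability density on $B$. With
$S_k(t)=\int_{E_t}f_k$ and $S(t)=\int_{E_t}f$, the same identity gives
\begin{equation}\label{profiles}
f_k=c_k(S_k+\epsilon_k)\ \mbox{ on }G_k,\qquad
f=K(1-S)>0\ \mbox{ on }B .
\end{equation}
We build $N$ in three stages, using fresh randomness for each choice.
\begin{enumerate}
\item If $b_k=1$, place one point in $G_k$ with density $f_k$. Otherwise
leave $G_k$ empty.
\item If $b_k=1$, set $\xi_k=M_k$. If $b_k=0$, set $\xi_k=M_k$ with
probability $2^{-k}$, and $\xi_k=2^{-k}$ otherwise. Place a
Poisson$(\xi_k)$ number of independent uniform points in $L_k$.
\item Let $m=\lceil4\sum_k\xi_k/\vol(L_k)\rceil$, and let $a$ be the total
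number of points in the strips. Choose $n\in\{0,\ldots,m\}$ with
probability
$$
q(n\mid a)=\binom{n+a}{n}\Big/\binom{m+a+1}{m},
$$
and place $n$ independent points in $B$ with density $f$.
\end{enumerate}
Both $\Prob(b_k=1)$ and $\Prob(\xi_k=M_k)$ are at most $2^{2-k}$. By
Minkowski's inequality, $\sum_kb_k$ and $m$ have all moments. So do $a$,
which is conditionally Poisson with mean at most $m$, and $n\le m$. Hence
$|N|$ has all moments.

\emph{Step 4: the bound on the intensity.} We prove that
\begin{equation}\label{ineq}
\E\int g(t,N^t)\,N(dt)\le\E\int g(t,N^t)\,K(1+|N^t|)\,dt
\end{equation}
for $g\ge0$, treating the three layers in turn. Recall that $K>1$.

For $t\in B$, condition on stages 1 and 2. Then $N\cap B$ has the form in
Lemma~\ref{lem.sample}, with $\rho=f$, $w(i)\propto(a+i)!\,\I\{i\le m\}$
and $c=a+1$. By (\ref{profiles}), its *-intensity is at most
$K(1+a+|N^t\cap B|)$. By (G3), this is at most $K(1+|N^t|)$.

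For $t$ in the strips, condition on $(\xi_k)$ and on the points in the
cells and in $B$. This fixes $m$ and $n$. By Bayes' formula, the
configuration in the strips has density proportional to
$q(n\mid|\omega|)\prod_{x\in\omega}\zeta(x)$, where
$\zeta=\xi_k/\vol(L_k)$ on $L_k$. Now
$$
\frac{q(n\mid i+1)}{q(n\mid i)}=\frac{n+i+1}{i+1}\cdot\frac{i+2}{m+i+2}
\le\frac2m\,(n+1+i).
$$
So Lemma~\ref{lem.sample} applies with $\rho=2\zeta/m\le1/2$,
$w(i)\propto(m/2)^iq(n\mid i)$ and $c=n+1$. The *-intensity is at most
$1+n+|N^t\cap\bigcup_kL_k|$. By (G2), this is at most $1+|N^t|$.

For $t\in G_k$, let $\HH_k^-$ be generated by the points in the strips
$L_l$ with $l\le k+1$, and in the cells $G_l$ with $l\le k+1$, $l\ne k$.
By (G1), $N^t$ is determined by $\HH_k^-$ and $N^t\cap G_k$. Let
$i=N(L_k)$, and let $R$ be the odds of $b_k=1$ given $\HH_k^-$. Given the
bits, only the law of the $k$th strip involves $b_k$. Its likelihood ratio
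for $b_k=1$ against $b_k=0$ is
$$
\frac{e^{-M_k}M_k^i}
{2^{-k}e^{-M_k}M_k^i+(1-2^{-k})e^{-2^{-k}}2^{-ki}}
\le\min\{2^k,\ 4e^{-M_k}(2^kM_k)^i\}.
$$
By Step 2, $R$ is at most $2^{2k+1}$ times this ratio. In particular
$R\le16^k\le1/\epsilon_k$. By (\ref{dens}), the conditional *-intensity in
$G_k$ is zero if $N^t\cap G_k\ne\emptyset$. Otherwise it is
$$
\frac{Rf_k}{1+RS_k}=c_k\,\frac{RS_k+R\epsilon_k}{1+RS_k}
\le c_k\min\{1,2R\}.
$$
If $i\ge c_k$, this is at most $i$. If $i<c_k$, put $y=kc_k\ge16k$. The
intensity is then at most
$$
16c_k4^ke^{-M_k}(2^kM_k)^{c_k}\le\exp(2y+2y\log y-y^2)\le1 .
$$
In both cases it is at most $1+i$, and $i\le|N^t|$ by (G1).

Taking expectations in the three cases proves (\ref{ineq}). By the
Radon--Nikodym theorem, $N$ has a *-intensity $\lambda\le K(1+|\omega|)$,
which we take to be zero for $t$ outside the boxes.

\emph{Step 5: conditioning on the parity.} We claim that (\ref{campbell})
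remains true when the weight $1\pm\chi$ is inserted in both expectations.

If $t$ is in a strip or in $B$, then $\chi$ is a function of $N^t$, by
(G2) and (G3). So on these boxes the weight can be absorbed into $g$.

Now let $g$ vanish for $t\notin G_k$, and put
$\HH_k=\HH_k^-\vee\sigma(N\cap G_k)$. Both integrals in (\ref{campbell})
are $\HH_k$-measurable, so $\chi$ can be replaced by $\E[\chi\mid\HH_k]$.
The points generating $\HH_k$ were built from $b_1,\ldots,b_{k+1}$ and
independent randomness, and they determine these bits. So
$\E[\chi\mid\HH_k]$ is given by (\ref{parity}). By (G1), this is a
function of $N^t$ for every $t\in G_k$, and it too can be absorbed into
$g$.

Thus the conditional laws $P_\pm$ of $N$ given $\chi=\pm1$ both have
*-intensity $\lambda$. They are mutually singular because $\chi$ is a
function of $N$, and they inherit the finite moments of $|N|$.
\end{pf}

\begin{remark}{\rm
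Equation (\ref{campbell}) is linear in the law. So the mixtures
$\theta P_++(1-\theta)P_-$, $0<\theta<1$, form a continuum of mutually
equivalent laws with the same *-compensator.
}\end{remark}

\section{Applications}\label{sec.applic}

\subsection{Non-Poisson limits}

The next result follows the usual scheme of tightness and identification
through a martingale problem (see Jacod and Shiryaev, 2003, Chapter IX).
When $\lambda$ does not depend on $\omega$, it gives Poisson convergence
on $T$ under the hypotheses of Theorem 2.1 of Dabrowski, Ivanoff and Kulik
(2006) for one component.

\begin{thm}\label{thm.limit}
Let $\lambda$ be subcritical; for instance, let
$\lambda(t,\omega)\le h(t)+K|\omega|$ with $h$ integrable and
$K\le\kappa_d$. Assume that $\Lambda_A(\cdot)$ is continuous at a.e.\
$\omega$, for each $A=[0,t]$. Let $N^{(n)}$ be point processes on $T$,
each adapted to some filtration, with *-compensators $\Lambda^{(n)}$.
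Suppose that $(|N^{(n)}|)$ and $(\Lambda_T^{(n)})$ are uniformly
integrable, and that
$$
\Lambda^{(n)}_A-\Lambda_A(N^{(n)})\longrightarrow0
\quad\mbox{in probability, for each }A=[0,t].
$$
Then there is a point process $N$ with *-intensity $\lambda$, unique in
law, and $N^{(n)}\to N$ in distribution.
\end{thm}

\begin{pf}
By (\ref{envelope}), $\lambda\le\bar\lambda$, where
$\bar\lambda(t,\omega)=h(t)(1+|\omega|)$. So $(\Lambda_T(N^{(n)}))$ is
uniformly integrable, and the assumed convergence holds in $L^1$. It
extends to rectangles by additivity. The functional associated with
$\bar\lambda$ is
$$
\bar\Lambda_C(\omega)=\int_Ch(t)\,dt
+\int\omega(dx)\int_{C\setminus[0,x]}h(t)\,dt ,
$$
and it is continuous on all finite counting measures.

The sequence $(N^{(n)})$ is tight in the space of finite counting measures
on $T$. Let $N$ be a limit along a subsequence. It has finite mean. For a
slab $C$ of the form $\{x_i\le u\}$ or $\{u<x_i\le u'\}$, the quantity
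$\limsup_n\E N^{(n)}(C)$ is at most a constant times $\int_Ch$. So $N$
almost surely gives no mass to any fixed hyperplane $\{x_i=u\}$. Counts in
rectangles and restrictions to strong pasts are therefore almost surely
continuous at $N$.

Let $C=(s,u]$, and let $\phi\ge0$ be bounded and continuous. By
(\ref{mart}),
\begin{equation}\label{approx}
\E\Bigl[\phi(N^{(n)}\setminus\{x>s\})
\bigl(N^{(n)}(C)-\Lambda_C(N^{(n)})\bigr)\Bigr]\longrightarrow0 .
\end{equation}
Bound $\Lambda_C$ by $\bar\Lambda_C$ and pass to the limit.
Lemma~\ref{lem.campbell} then shows that $N$ satisfies (\ref{campbell})
with $\bar\lambda$ and with $\le$.

We next show that $N$ has no multiple points. Divide a rectangle $Q$ into
a grid of rectangles $C_1,C_2,\ldots$, listed lexicographically. The
earlier ones lie in the strong past of the later ones, so
$$
\E\sum_i\I\{N^{(n)}(C_1\cup\cdots\cup C_{i-1})\ge1\}\,N^{(n)}(C_i)
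\le\E\bigl[\I\{N^{(n)}(Q)\ge1\}\,\Lambda^{(n)}_Q\bigr].
$$
As the grid is refined, the sum on the left tends to $(N^{(n)}(Q)-1)^+$.
Letting $n\to\infty$ afterwards gives
$$
\E(N(Q)-1)^+\le\E\bigl[\I\{N(Q)\ge1\}\,\bar\Lambda_Q(N)\bigr].
$$
Sum over the dyadic cubes $Q$ of a given order. The left side is then at
least the probability of a multiple point. The right side is at most
$\E[(1+|N|)\int_Uh]$, where $U$ is the union of the occupied cubes. This
tends to $0$ with the mesh, by dominated convergence.

By Lemma~\ref{lem.density}, $N$ has a density. Hence $\Lambda_C$ is almost
surely continuous at $N$, and we can pass to the limit in (\ref{approx})
itself. By Lemma~\ref{lem.campbell}, $N$ has *-intensity $\lambda$. By
Theorem~\ref{thm.unique}, all subsequential limits have the same law.
\end{pf}

\begin{remark}{\rm
The convergence statement is false under (\ref{linear}) for every
$K>\kappa_d$. In the proof of Theorem~\ref{thm.counter}, the points are
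independent with fixed densities once the counts in the boxes are given.
By (\ref{dens}), $\lambda(t,\omega)$ can therefore be chosen to depend on
$\omega$ only through those counts. The closure of the union of the
boundaries of the boxes is a null set, so $\Lambda_A$ is continuous a.e.\
by dominated convergence. A sequence whose laws alternate between $P_+$
and $P_-$ meets all the other hypotheses and does not converge.
}\end{remark}

\subsection{Samples of random size and the Yule process}

\begin{cor}\label{cor.nb}
Let $f$ be a probability density on $T$, let $c>0$, and let $0<\theta<1$.
A point process has the *-intensity (\ref{nb}) if and only if it is
distributed as the negative binomial sample of Example~\ref{ex.nb}.
\end{cor}

\begin{pf}
By Theorem~\ref{thm.unique}, it suffices to show that (\ref{nb}) is
subcritical. Take $\gamma(t,x)=\theta f(t)/(1-\theta F(E_t))$ and
$h=\max(c,1)\gamma$. Then
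$$
\Gamma_\delta f(t)\le\theta f(t)\,\frac{1-F(E_t)}{1-\theta F(E_t)}
\le\theta f(t),\qquad
|\Gamma_\delta m|\le\frac{\theta\|m\|_1}{1-\theta}\,f .
$$
So the spectral radius of $\Gamma_\delta$ is at most $\theta$.
\end{pf}

This sample is a Poisson process whose intensity is a gamma multiple of
$f$. If $f>0$, then given the points in $[0,t]$, the counts in disjoint
sets of positive volume outside $[0,t]$ remain positively correlated. So
(F4) fails, and the corollary is not covered by results that assume it.

On the line, the Yule process with immigration has intensity $a$ plus $K$
times the number of earlier points. It exists for every $K$, and it has
the classical order statistic property. In higher dimensions the threshold
appears once more.

\begin{cor}\label{cor.yule}
Let $a,K>0$. A point process of finite mean on $[0,1]^d$ with *-intensity
$a+K|\omega|$ exists if and only if $K<\kappa_d$. It is then distributed
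as the sample of Example~\ref{ex.nb} with
$$
c=\frac aK,\qquad\theta=1-\Phi(K),\qquad
f(t)=\frac K\theta\,\Phi\Bigl(K\prod_{i=1}^d(1-t_i)\Bigr).
$$
\end{cor}

\begin{pf}
Let $K<\kappa_d$. By (\ref{bessel}) with $B=T$, we have $0<\theta<1$, the
function $f$ is a probability density, and
$\theta f(t)=K(1-\theta F(E_t))$. So (\ref{nb}) equals $a+K|\omega|$, and
Corollary~\ref{cor.nb} applies.

Now let $K\ge\kappa_d$, and suppose that the process exists. Let $m$ be
the density of its mean measure, and let $M=\int_Tm<\infty$. Then
$m(t)=a+K\int_{T\setminus E_t}m$, and so
$$
m(t)+\kappa_d\int_{E_t}m\ge a+\kappa_dM .
$$
Multiply by $v(t)=\Phi(\kappa_dt_1\cdots t_d)\ge0$ and integrate. The
mirror image of (\ref{bessel}) gives $v(x)+\kappa_d\int_{[0,x]}v=1$ and
$\kappa_d\int_Tv=1$. We obtain $M\ge a/\kappa_d+M$, a contradiction.
\end{pf}

In the plane, with $a=K$, the expected number of points is
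$1/J_0(2\sqrt K)-1$, in place of $e^K-1$ on the line. The same reciprocal
Bessel function is the generating function for pairs of permutations with
no common rise (Carlitz, Scoville and Vaughan, 1976). Such pairs describe
the sequences of planar points in which each point lies in the strong past
of the one before.

\end{document}
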